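# A short proof that optimal summaries of event sequences can be found in polynomial time

Claude

*Autonomous unpublished manuscript*

Kiernan and Terzi summarize an event sequence by cutting its timeline into segments and grouping the event types inside each segment. Their main result is that two nested dynamic programs find a summary of minimum description length. In this paper, we give a short, self-contained proof of that result. The proof keeps the probabilities of a summary fixed and redistributes the data among them, once along time and once across event types. Its only analytic ingredients are the monotonicity of the logarithm and the inequality of arithmetic and geometric means.

For $m$ event types and $n$ timestamps we obtain the original bound of $O(n^2m^2)$ operations, counting arithmetic and logarithms at unit cost. If the input is a list of events that occupy $N\ge1$ distinct timestamps, the bound becomes $O(N^2m^2)$. The original argument for the second bound relies on a claim about segment boundaries that is false as stated. We give a counterexample and prove a corrected claim.

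Categories and Subject Descriptors: H.2.8 [**Database Management**]: Database Applications—*Data mining*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: event sequences, summarization, dynamic programming, exchange arguments

## 1. INTRODUCTION

A long log of events is easier to read once it has been divided into periods, with the event types of each period arranged in a few groups of similar frequency. Kiernan and Terzi [2009] call such a description a *segmental grouping*. They score it by the number of bits needed to transmit it together with the data, and they show that the best score can be found in polynomial time.

The two recursions in their algorithm are easy to write down. The work lies in showing that the recursions overlook nothing, and a proof has to settle three points.

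**Boundaries:** A long stretch without events offers many places to cut. Almost all of them must be ruled out if the running time is to be independent of the length of the timeline.

**Groups:** The event types have exponentially many partitions. The search must be narrowed to partitions that are contiguous in the order of frequency.

**Probabilities:** The best probability for each group must be identified.

The third point is the usual estimate of the bias of a coin. We settle each of the first two with a single modification of an optimal summary. More specifically,

—Every block of identical columns is handed, whole, to the cheapest local model that already covers part of it. All blocks move at once.

—The group with the smallest probability exchanges its members for the rarest event types. This only sends ones toward higher probabilities and zeros toward lower ones.

Neither modification recomputes a probability. We therefore never have to study how the optimized cost varies with a boundary or with a group.

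**Example 1.** *Suppose that a stretch without events straddles a boundary. The left model charges 3 bits for an empty column and the right model charges 1 bit. Handing the entire stretch to the right model saves 2 bits on every timestamp that changes sides.*

*Next, suppose that types $A$, $B$ and $C$ occur 9, 5 and 1 times in a segment of length 10. Let group $\{A,C\}$ have probability $1/2$ and group $\{B\}$ probability $1/4$. Exchanging $B$ and $C$ moves four ones from probability $1/4$ to $1/2$, and four zeros the other way. All eight entries become cheaper, and the new groups $\{A,B\}$ and $\{C\}$ are contiguous.*

### 1.1 Problem Statement and Approach

The input records which of $m$ event types occur at each of $n$ timestamps. We seek a summary of minimum description length, over all segmentations, all groupings and all probabilities, under the encoding of Kiernan and Terzi.

Suppose that the timeline is given as $r$ blocks, each consisting of identical columns. We prove that an optimal summary can be found with $O(r^2m^2)$ unit-cost operations, logarithms included (Theorem 3). Both bounds of the original paper follow by choosing the blocks suitably. We use none of that paper's lemmas and no result on clustering.

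### 1.2 Roadmap

Section 2 discusses earlier arguments and compares them with ours. Sections 3 and 4 fix the notation and the objective. Section 5 contains the whole proof. Section 6 extends it to other model costs, and Section 7 concludes.

## 2. RELATED WORK

The problem, the two-level algorithm and its running times are due to [Kiernan and Terzi 2009]; see [Galbrun 2022] for a survey of related summarization methods. In the original paper, contiguity of the groups (Observation 1 there) is presented as a corollary of the formula for the best probability, without a separate argument. The restriction on boundaries (Proposition 1 there) is derived from a concavity claim whose verification is omitted. The form of both recursions is classical [Bellman 1961; Jackson et al. 2005].

Contiguity of optimal one-dimensional clusterings goes back to [Fisher 1958] for squared error. General sufficient conditions are given in [Chakravarty et al. 1982; 1985]. Closest to our local problem are [Nielsen and Nock 2014] and [Grønlund et al. 2017], which obtain contiguity for Bregman divergences from the shape of their Voronoi cells. The latter also solves the penalized clustering problem in linear time after sorting, so we claim no speed record. Our exchange is the familiar swap behind the rearrangement inequality [Hardy et al. 1934], applied to a single group.

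Restrictions on cut points are known for decision trees [Fayyad and Irani 1992; Elomaa and Rousu 1999], and runs of equal observations are compressed before segmentation in the journal version of [Cleynen et al. 2014]. For Poisson processes, [Dion-Blanc et al. 2023] show that optimal change points lie at or just before events, by examining the Hessian of the cost. Holding parameters fixed while a change point moves is also an established device [Tatti 2019; Romano et al. 2026]. Letting data choose their cheapest model is the assignment step of [Lloyd 1982]. We use that step with one restriction: a block may only choose a segment that it intersects.

The shortest complete proof that we can assemble from this literature has two parts. For the groups, one rewrites the cost as a Bregman divergence, accounts for the probabilities 0 and 1, and shows that Voronoi cells are intervals. For the boundaries, one either proves joint concavity, or moves one boundary at a time and deals with collisions and termination. Below, each part is replaced by one paragraph. Extreme probabilities, ties, and several boundaries inside one block need no separate cases. Our contribution is this economy; the underlying devices are the classical ones credited above.

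## 3. PRELIMINARIES

Let $\mathcal E$ be a set of $m\ge1$ event types, and let the timeline be $[1,n]=\{1,\dots,n\}$. An *event sequence* is an $m\times n$ array $\mathbf S$ of zeros and ones, where $\mathbf S(E,t)=1$ means that type $E$ occurs at time $t$. For an interval $I$, we write $\mathbf S[I]$ for the columns in $I$, and $n(E,I)$ for the number of ones in row $E$ of $\mathbf S[I]$. The set of timestamps at which some event occurs is $T$.

A *grouping* of a set of event types is a partition of it into nonempty groups, together with a probability $p(X)\in[0,1]$ for each group $X$. A *local model* is a grouping of $\mathcal E$. A *summary* is a partition of the timeline into intervals $I_1,\dots,I_k$, called *segments*, with a local model $M_i$ for each. The *boundaries* are the first timestamps of the segments.

Logarithms are in base 2, with $-\log0=\infty$ and $0\cdot\infty=0$.

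## 4. THE COST OF A SUMMARY

### 4.1 The Encoding

We use the encoding of [Kiernan and Terzi 2009]. Under a local model $M$, an entry whose row belongs to group $X$ costs

$$-\log p(X)\ \text{ if it is a one},\qquad -\log\bigl(1-p(X)\bigr)\ \text{ if it is a zero}.$$

The data cost $\mathrm{LD}(\mathbf S[I]\mid M)$ is the sum of these costs over the entries of $\mathbf S[I]$. A model with $\ell$ groups itself costs

$$\mathrm{LM}(M)=m\log m+\ell\log(mn).\tag{1}$$

The local cost is $\mathrm{LL}(\mathbf S[I],M)=\mathrm{LD}(\mathbf S[I]\mid M)+\mathrm{LM}(M)$.

### 4.2 The Optimization Problem

**Problem 1.** (SUMMARIZATION) *Given $\mathbf S$, find a summary that minimizes*

$$\mathrm{TL}=\sum_{i=1}^{k}\Bigl(\log n+\mathrm{LL}(\mathbf S[I_i],M_i)\Bigr).\tag{2}$$

Let $\mathrm{LL}^*(\mathbf S[I])$ be the least local cost of $I$. Let $\mathrm{TL}^*(t)$ be the least cost of a summary of the prefix $\mathbf S[1,t]$, with $\mathrm{TL}^*(0)=0$. In (1) and (2), $n$ always denotes the length of the full timeline.

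These minima are finite and attained. There are finitely many segmentations and partitions, and Proposition 2, which depends on nothing else, supplies the best probabilities.

## 5. ALGORITHMS

We treat the segmentation first and the local models second, and then count operations.[^1]

### 5.1 Choosing the Segments

A *block decomposition* is a sequence $0=t_0<t_1<\dots<t_r=n$ such that, within each *block* $[t_{i-1}+1,t_i]$, all columns of $\mathbf S$ are identical. The choice $t_i=i$ is always available.

**Theorem 1.** *For every block decomposition and every $1\le i\le r$,*

$$\mathrm{TL}^*(t_i)=\min_{0\le j<i}\Bigl\{\mathrm{TL}^*(t_j)+\log n+\mathrm{LL}^*\bigl(\mathbf S[t_j+1,t_i]\bigr)\Bigr\}.\tag{3}$$

PROOF. Each term on the right is the cost of some summary of $\mathbf S[1,t_i]$. It remains to find a term that is at most $\mathrm{TL}^*(t_i)$.

Take an optimal summary of $\mathbf S[1,t_i]$ and keep its local models fixed, probabilities included. Each of the first $i$ blocks chooses, among the segments that intersect it, one whose model charges least for the block's common column. Replace every segment by the union of the blocks that chose it, and discard the segments that were not chosen. Since a block intersects the segment it chooses, a later block never chooses an earlier segment. The unions are therefore intervals, and we again have a summary. No column costs more than before and no segment has been added, so this summary is also optimal.

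Its last segment is $[t_j+1,t_i]$ for some $j<i$. That segment costs at least $\log n+\mathrm{LL}^*(\mathbf S[t_j+1,t_i])$, and the others together cost at least $\mathrm{TL}^*(t_j)$. □

For sparse sequences we choose the blocks as follows.

**Proposition 1.** *Every event sequence has a block decomposition with at most $2|T|+1$ blocks. It also has an optimal summary whose boundaries all lie in $\{1\}\cup T\cup\{t+1:t\in T\}$.*

PROOF. Make each timestamp of $T$ a block, and make each maximal interval without events a block. Every block starts in the stated set, and the proof of Theorem 1 produces an optimal summary whose segments are unions of blocks. □

Proposition 1 of [Kiernan and Terzi 2009] asserts that the boundaries of an optimal summary lie in $T$ itself. The next example, which the proof does not need, shows that the timestamps just after events cannot be left out.

**Example 2.** *Let $m=1$, $n=96$ and $T=[33,64]$. Every segment costs $2\log n$ plus its data cost. The segmentation $[1,32],[33,64],[65,96]$ has data cost zero and total cost $6\log n$. Any other segmentation into three parts has positive data cost, and four or more parts cost at least $8\log n$.*

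*With at most two segments, some segment contains at least 16 ones and an end of the timeline, and hence 32 zeros. A one and a zero together cost $-\log(p(1-p))\ge2$ bits. The total is then at least $2\log n+32>6\log n$.*

*The optimal segmentation is thus unique, and it has the boundary $65\notin T$. Recording segments by their last timestamps does not help, since $32\notin T$.*

### 5.2 Choosing the Groups

Fix an interval $I$. The best probability for a single group is its fraction of ones.

**Proposition 2.** *Suppose that the rows of a nonempty set $X\subseteq\mathcal E$ contain $a$ ones and $b$ zeros within $I$. The cost $-a\log p-b\log(1-p)$ of these entries is minimized at $p^*=a/(a+b)$.*

PROOF. If $a=0$ or $b=0$, then $p^*$ gives cost zero. Otherwise, the weighted inequality of arithmetic and geometric means gives

$$\Bigl(\frac{p}{p^*}\Bigr)^{p^*}\Bigl(\frac{1-p}{1-p^*}\Bigr)^{1-p^*}\le p+(1-p)=1.$$

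Raising this to the power $a+b$ yields $p^a(1-p)^b\le(p^*)^a(1-p^*)^b$. □

We denote this minimum cost by $\mathrm U(X)$. Number the event types so that $n(E_1,I)\ge\dots\ge n(E_m,I)$, breaking ties arbitrarily. Let $D(j)$ be the least cost of *any* grouping of $\{E_1,\dots,E_j\}$, where each group pays $\log(mn)$ plus the cost of its entries in $I$. By definition, $D(0)=0$ and

$$\mathrm{LL}^*(\mathbf S[I])=m\log m+D(m).$$

**Theorem 2.** *For every $1\le j\le m$,*

$$D(j)=\min_{0\le l<j}\Bigl\{D(l)+\log(mn)+\mathrm U\bigl(\{E_{l+1},\dots,E_j\}\bigr)\Bigr\}.\tag{4}$$

PROOF. Each term on the right is the cost of some grouping of $\{E_1,\dots,E_j\}$. It remains to find a term that is at most $D(j)$.

Take an optimal grouping and keep its probabilities fixed. Let $X$ be a group with the smallest probability $q$. Put $l=j-|X|$ and $Y=\{E_{l+1},\dots,E_j\}$. Since $|X|=|Y|$, we can pair each $E\in X\setminus Y$ with its own $E'\in Y\setminus X$. Type $E$ precedes $E'$ in the order, so $d=n(E,I)-n(E',I)\ge0$, and $E'$ lies in another group, with probability $p\ge q$. Exchange $E$ and $E'$. The net effect is that $d$ ones move from probability $q$ to $p$, and $d$ zeros move from $p$ to $q$. Because

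$$-\log p\le-\log q\qquad\text{and}\qquad-\log(1-q)\le-\log(1-p),$$

the cost does not increase.

After all the pairs have been exchanged, $Y$ is a group of an optimal grouping. It costs at least $\log(mn)+\mathrm U(Y)$, and the other groups together cost at least $D(l)$. □

### 5.3 Combining the Two Recursions

As in the original paper, we count arithmetic operations, comparisons and logarithms at unit cost.

**Theorem 3.** *Given a decomposition into $r$ blocks and one column from each block, the* SUMMARIZATION *problem can be solved optimally with $O(r^2m^2)$ operations. In particular, $O(n^2m^2)$ operations always suffice. If the input consists of $\mathcal E$, $n$ and a list of the distinct events, then $O((|T|+1)^2m^2)$ operations suffice.*

PROOF. Tabulate $n(E,[1,t_i])$ for all $E$ and $i$, using $O(rm)$ operations. Recursion (3) needs $\mathrm{LL}^*$ on $O(r^2)$ intervals. For each of them, obtain the $m$ counts by subtraction, sort them, and form their prefix sums. By Proposition 2, every value of $\mathrm U$ in (4) then takes constant time, so Recursion (4) takes $O(m^2)$ operations. Theorems 1 and 2 show that the value computed for $\mathrm{TL}^*(n)$ is the optimum. Tracing back the minimizing indices recovers the segments and their groups, and Proposition 2 gives the probabilities.

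For the second bound, take $t_i=i$. For the third, sort the at most $m|T|$ events by time and form the blocks of Proposition 1; this fits within the stated bound. □

Polynomiality in $m$ and $n$ does not depend on the unit-cost convention. Every cost that the algorithm compares is a sum of $O(mn)$ logarithms of ratios of integers in $[1,mn]$. Storing $2^{\text{cost}}$ as a fraction therefore makes all comparisons exact, on integers of $O(mn\log(2mn))$ bits.

## 6. EXTENSION TO OTHER MODEL COSTS

The constants in (1) played almost no role, and the charge for a group may even depend on its size.

**Proposition 3.** *Let $\gamma,\beta(1),\dots,\beta(m)$ be given real numbers, the same for all segments. Replace (1) by $\mathrm{LM}(M)=\gamma+\sum_X\beta(|X|)$, summed over the groups of $M$, and assume that this is nonnegative for every $M$. Then Theorems 1–3 hold, with $\gamma$ in place of $m\log m$ and $\beta(j-l)$ in place of $\log(mn)$ in (4).*

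PROOF. The proof of Theorem 1 only needs the cost of a model to be nonnegative and independent of its interval. The exchanges in the proof of Theorem 2 preserve the size of every group. The operation count is unchanged. □

For example, the best probability of a group of size $s$ has a numerator between $0$ and $sn$. One may therefore prefer to charge $\log(sn+1)$ bits for it instead of $\log n$, which corresponds to $\beta(s)=\log m+\log(sn+1)$. Reassigning event types to their nearest centers does not directly handle such a charge, because it changes the sizes of the groups.

## 7. CONCLUSIONS

We proved that segmental groupings of minimum description length can be computed within the bounds announced by Kiernan and Terzi, and we corrected their restriction on segment boundaries. Each of the two recursions follows from one modification of an optimal solution in which no probability changes. Blocks of identical columns move to their cheapest overlapping segment, and the rarest event types move to the group of smallest probability.

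[^1]: Our recursions follow the objective (2) and differ slightly from those printed in [Kiernan and Terzi 2009]. We include the charge $\log n$ for each segment, pay $m\log m$ once per segment and $\log(mn)$ per group, and divide by the size of the group when averaging frequencies.
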